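# Least Squares Projections onto Infinitely Many Shifted Cones: The Sharp Growth Bound for Dykstra's Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's algorithm finds the least squares projection onto a finite, nonempty intersection of shifted convex cones. We consider countably many constraints and let the $k$th cycle visit the first $m_k$ of them, where $m_k$ is nondecreasing. Given a nondecreasing bound $M_k$, we prove that the algorithm is correct for all consistent problems and all such schedules $m_k\le M_k$ if and only if $\sum 1/(kM_k)=\infty$. Sufficiency holds for closed convex sets in any Hilbert space. Necessity already holds for shifted polyhedral cones in $R^9$. In particular, adding one constraint per cycle can produce a wrong limit. With summable relaxation parameters, the algorithm is correct for every schedule.

Key words and phrases: least squares projections, shifted cones, semi-infinite constraints, cyclic iterations, relaxation.

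## 1. Introduction.

Many restricted least squares problems have infinitely many constraints. For example, a fitted polynomial is nondecreasing on an interval only if it satisfies one linear inequality at each point of the interval. By continuity, a countable dense set of these inequalities suffices, and each one defines a shifted cone. It is natural to bring in more of them as the computation proceeds.

For finitely many constraints the convergence theory is well established. Dykstra (1983) treated closed convex cones in $R^n$, and Dykstra (1984, Theorem 4.1) allowed shifted cones with a common point. Boyle and Dykstra (1986) proved norm convergence for closed convex sets in Hilbert space. Han (1988) and Gaffke and Mathar (1989) interpreted the method as coordinate descent on a dual problem. More recent work covers sums of convex functions (Pang, 2017) and quantitative estimates (Pinto, 2023; Wang and Pong, 2023), again for finite families.

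The closest earlier work is that of Hundal and Deutsch (1997), who extended the algorithm to infinitely many sets and to noncyclic orders. We have not compared their hypotheses with ours in detail, and we claim no priority for the fact that convergence can be secured by introducing the sets slowly enough.

Our aim is to determine exactly how fast the sets may be introduced. Suppose that the sets have a common point and that cycle $k$ visits the first $m_k$ of them, with $m_k$ nondecreasing. Theorem 4.1 gives norm convergence to the projection whenever

$$\sum_{k=1}^\infty \frac1{k\,m_k}=\infty. \tag{1.1}$$

Constant $m_k$ gives the theorems of Dykstra and of Boyle and Dykstra. Our principal result is the converse (Theorem 5.1 and Corollary 5.1): no larger growth bound is safe, even for shifted polyhedral cones in $R^9$. To our knowledge this boundary has not been identified before.

For schedules satisfying the regularity condition (2.2), condition (1.1) is necessary and sufficient for the individual schedule to solve all consistent problems. For instance, if $\beta>0$ and

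$$m_k=\lceil \log k\,(\log\log k)^\beta\rceil\quad\text{for large }k,$$

then the algorithm is always correct when $\beta\le1$, and can have a wrong limit when $\beta>1$. Every strictly increasing schedule can also fail, including the order $1;\ 1,2;\ 1,2,3;\ \dots$. We do not classify the remaining irregular schedules that violate (1.1). Theorem 4.1 also shows that a suitable relaxation removes the growth restriction altogether.

## 2. Notation and Setting.

Let $H$ be a real Hilbert space with inner product $(x,y)$. This includes $R^n$ with positive weights. Write $P(f|C)$ for the projection of $f$ onto a nonempty closed convex set $C$. A vector $y$ is *normal to $C$ at $x\in C$* if $(y,c-x)\le0$ for all $c\in C$. Then

$$x=P(f|C)\iff x\in C\ \text{ and }\ f-x\text{ is normal to }C\text{ at }x. \tag{2.1}$$

A *shifted polyhedral cone* is a translate of a set defined by finitely many homogeneous linear inequalities. The whole space is allowed.

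A *schedule* is a nondecreasing sequence of positive integers $m_k$. Put $m_0=0$. Index $i$ is *admitted* in cycle $k$ if $m_{k-1}<i\le m_k$, and in that case $k$ is an *admission cycle*. The schedule is *regular* if

$$m_{2k}>m_k\quad\text{and}\quad m_{k^2}\ge\tfrac32m_k\qquad\text{for all large }k. \tag{2.2}$$

The logarithmic schedules in Section 1 are regular, as is $\lceil k^\alpha\rceil$ for $\alpha>0$.

The sum of $1/k$ over $2^{3^p}<k\le2^{3^{p+1}}$ has order $3^p$. Hence, for positive nondecreasing $\varphi$,

$$\sum_k\frac1{k\varphi(k)}<\infty\iff\sum_p\frac{3^p}{\varphi(2^{3^p})}<\infty. \tag{2.3}$$

When these series converge, $\varphi(k)/\log k\to\infty$.

## 3. The Algorithm.

Fix $g\in H$, a schedule, and a closed convex set $C_i$ for each index that is eventually admitted. Assume that $C=\bigcap_iC_i\neq\emptyset$. We seek $g^*=P(g|C)$.

Choose relaxation parameters $\omega_i\in(0,1]$. Start from $g_0=g$, and let the correction $y_{k,i}$ be zero until index $i$ is admitted. In cycle $k$, put $g_{k,0}=g_{k-1}$ and compute, for $i=1,\dots,m_k$,

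$$
\begin{aligned}
f_{k,i}&=P(g_{k,i-1}+y_{k-1,i}/\omega_i\,|\,C_i), &\Delta_{k,i}&=\omega_i(g_{k,i-1}-f_{k,i}),\\
g_{k,i}&=g_{k,i-1}-\Delta_{k,i}, & y_{k,i}&=y_{k-1,i}+\Delta_{k,i}.
\end{aligned}\tag{3.1}
$$

Then put $g_k=g_{k,m_k}$. This is the usual proximal coordinate step for the dual problem; compare Wang and Pong (2023, (3.11)). The current point and the current corrections always add up to $g$. By (2.1), $y_{k,i}$ is normal to $C_i$ at $f_{k,i}$.

By *Dykstra's algorithm* we mean the case $\omega_i\equiv1$. By (2.1), a step is then characterized by

$$g_{k,i}+y_{k,i}=g_{k,i-1}+y_{k-1,i},\qquad g_{k,i}\in C_i,\qquad y_{k,i}\text{ normal to }C_i\text{ at }g_{k,i}. \tag{3.2}$$

## 4. Proof of Convergence.

The argument follows the pattern of Boyle and Dykstra (1986) and Gaffke and Mathar (1989). The next lemma takes the place of Dykstra's subsequence lemma.

**Lemma 4.1.** If $a_k\ge0$, then $\sum_k k^{-1}a_k(a_1+\dots+a_k)\le2\sum_ka_k^2$.

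**Proof.** Combine the Cauchy–Schwarz inequality with Hardy's inequality $\sum_k k^{-2}(a_1+\dots+a_k)^2\le4\sum_ka_k^2$ (Hardy, Littlewood and Pólya, 1952, Theorem 326). ∎

**Theorem 4.1.** In the setting of Section 3, put $\Omega_k=\sum_{i\le m_k}\omega_i$. Suppose that either

(a) $\sum_k1/(k\Omega_k)=\infty$, or

(b) $\omega_i\equiv1$, $C$ has an interior point, and $\sum_k1/m_k=\infty$.

Then $\max_{i\le m_k}\|g_{k,i}-g^*\|\to0$.

**Proof.** Translate so that $g^*=0$. The support functions $\sigma_i(y)=\sup_{c\in C_i}(y,c)$ are then nonnegative. For the current point $x$ and corrections $y_i$, let

$$D=\tfrac12\|x\|^2+\sum_i\sigma_i(y_i).$$

We have $\sigma_i(y_{k,i})=(y_{k,i},f_{k,i})$ and $\sigma_i(y_{k-1,i})\ge(y_{k-1,i},f_{k,i})$. So the change in $D$ at step $(k,i)$ is at most

$$(\Delta_{k,i},f_{k,i}-g_{k,i-1})+\tfrac12\|\Delta_{k,i}\|^2\le-\|\Delta_{k,i}\|^2/(2\omega_i).$$

Thus $D$ is nonincreasing, and the numbers $a_k=(\sum_i\|\Delta_{k,i}\|^2/\omega_i)^{1/2}$ are square summable. It suffices to show that $D\to0$.

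At the end of cycle $k$, the value of $D$ is

$$D_k=(g,g_k)-\tfrac12\|g_k\|^2+r_k,\qquad r_k=\sum_{i\le m_k}(y_{k,i},f_{k,i}-g_k). \tag{4.1}$$

For fixed $i$ and large $k$,

$$\|f_{k+1,i}-g_k\|\le(\omega_i^{-1/2}+i^{1/2})a_{k+1}\to0.$$

Every weak cluster point of the bounded sequence $g_k$ therefore lies in $C$. By (2.1), $\limsup(g,g_k)\le0$. It remains to prove that $\liminf|r_k|=0$.

The Cauchy–Schwarz inequality gives

$$\|f_{k,i}-g_k\|\le\|\Delta_{k,i}\|/\omega_i+\Omega_k^{1/2}a_k. \tag{4.2}$$

By Minkowski's inequality,

$$\Big(\sum_i\omega_i\|f_{k,i}-g_k\|^2\Big)^{1/2}\le(1+\Omega_k)a_k,\qquad \Big(\sum_i\|y_{k,i}\|^2/\omega_i\Big)^{1/2}\le a_1+\dots+a_k.$$

Lemma 4.1 now shows that $\sum_k|r_k|/(k(1+\Omega_k))<\infty$. Since $\Omega_k\ge\omega_1$, this settles case (a).

In case (b), let $C$ contain the ball with center $c$ and radius $\rho>0$. Then $\rho\sum_i\|y_{k,i}\|\le D_k-(g-g_k,c)$, which is bounded. By (4.2), $r_k^2=O(m_ka_k^2)$. Hence $\sum r_k^2/m_k<\infty$, and again $\liminf|r_k|=0$. ∎

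For Dykstra's algorithm, (a) is (1.1). With $\omega_i=1/i$, it allows all schedules of polynomial growth. With $\sum\omega_i<\infty$, it allows every schedule. The series in (b) is of the kind used in the quasi-cyclic rule of Tseng and Bertsekas (1987).

## 5. Proof of Sharpness.

Let $X=\mathbb C^3\times R$, regarded as a real Euclidean space. Write $e_0,e_1,e_2$ for the standard complex basis of $\mathbb C^3$, and $h$ for the unit vector of the last factor.

Our first lemma combines two familiar ideas. Many small projections can turn a vector with little loss of length, as in Hundal (2004). A closed chain of projections onto complex lines changes its phase (Pancharatnam, 1956).

**Lemma 5.1.** Let $a\in\{0,1\}$ and $\lambda\ge n$, where the integer $n$ exceeds a suitable absolute constant. There are subspaces $L_1,\dots,L_n$ of $X$, each of real codimension 2 and containing $\mathbb Ce_{1-a}+Rh$, such that successive projection onto them sends $\xi e_a$ to $q\xi e_a$ for all $\xi\in\mathbb C$. Here $q\ne1$, and

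$$(q-1)^{-1}=\mathrm i\lambda+O(\lambda/n)$$

with an absolute implied constant.

**Proof.** Put $s=1/(2\pi\lambda)$ and $z_l=(\sqrt{1-s},\sqrt s\exp(2\pi\mathrm il/n))\in\mathbb C^2$. Identify $\mathbb C^2$ unitarily with $\mathbb Ce_a+\mathbb Ce_2$ so that $z_0=z_n$ becomes $e_a$. Let $L_l=\mathbb Cz_l+\mathbb Ce_{1-a}+Rh$.

Projection onto $L_l$ sends $\xi z_{l-1}$ to $\zeta\xi z_l$, where $\zeta=1-s+s\exp(-2\pi\mathrm i/n)$. Thus $q=\zeta^n$, and

$$q-1=n(\zeta-1)+O(\lambda^{-2})=-\frac{\mathrm i}{\lambda}\,(1+O(1/n)).\qquad∎$$

**Theorem 5.1.** Let the schedule be regular, with $\sum1/(km_k)<\infty$. There are shifted polyhedral cones $C_i\subset R^9$ and a point $g$ for which Dykstra's algorithm converges to a point of $\bigcap C_i$ other than $g^*$.

**Proof.** We prescribe the iterates and then verify (3.2). The run is divided into stages of geometrically increasing length. In each stage, a large correction passes from one wedge-shaped cone to the next. Blocks of subspaces from Lemma 5.1 turn this correction so that the support function values stay bounded away from zero. Two additional coordinates make each block inactive after its use.

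**Step 1. Parameters.** Put

$$J_p=3^p,\qquad \mu_p=m_{2^{J_p}},\qquad n_p=\min\{J_p^2,\lfloor\mu_p/4\rfloor\}.$$

By (2.3), $J_p/\mu_p\to0$, and the series $\sum J_p/n_p$ over large $p$ converges.

We fix a large integer $B$, and then an integer $p_0$ that is large in terms of $B$ and the schedule. Only $p\ge p_0$ is considered. Constants in $O(\cdot)$ are absolute, and $x\asymp y$ means that $x/y$ lies between two positive absolute constants. Put $j_0=J_{p_0}-1$, and let $\bar p\in\{0,1\}$ be the parity of $p$.

*Block $p$* is the list of subspaces given by Lemma 5.1 with $a=\bar p$, $n=n_p$ and $\lambda=J_p^2$. Call its multiplier $q_p$. We say that it *works in stage $j$* if $J_p-1\le j\le J_{p+1}$. In each stage $j\ge j_0$, either one block works or two blocks of opposite parity do.

Let $V_j$ be the complex span of the vectors $e_{\bar p}$ of the working blocks. Let $G_j$ and $\Lambda_j$ be the diagonal operators on $V_j$ with entries $(q_p-1)^{-1}$ and $J_p^2$, respectively. The entries of $\Lambda_j$ are $\asymp j^2$. Let $\varepsilon_j$ be the largest value of $1/n_p$ among the working blocks. Then

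$$\|G_j-\mathrm i\Lambda_j\|=O(j^2\varepsilon_j),\qquad j^{-2}=O(\varepsilon_j),\qquad \sum_{j\ge j_0}\varepsilon_j\le\sum_{p\ge p_0}\frac{J_{p+1}}{n_p}\le B^{-2}. \tag{5.1}$$

Define

$$u_j=\exp(-\mathrm i\pi j/4)\sum_{p\ge p_0:\ J_p\le j\le J_{p+1}}e_{\bar p}.$$

Then $u_{j_0}=0$ and $u_j,u_{j+1}\in V_j$. For $j>j_0$, the vectors $u_j$ and $u_{j+1}$ have a common nonzero coordinate, and their phases differ by $\pi/4$. Since both $\exp(-\mathrm i\pi/4)$ and $\mathrm i\exp(-\mathrm i\pi/4)$ have positive real part,

$$(u_j,\mathrm i\Lambda_ju_{j+1})\asymp j^2,\qquad(\Lambda_{j-1}u_j,\Lambda_ju_{j+1})\asymp j^4\qquad(j>j_0). \tag{5.2}$$

**Step 2. The stages.** We shall choose admission cycles $S_j$ for $j\ge j_0-1$, and numbers $\rho_j\in[B^j,4B^j]$ for $j\ge j_0$. Stage $j$ consists of the $T_j=S_j-S_{j-1}$ cycles in $(S_{j-1},S_j]$. For $j\ge j_0$ put

$$w_j=2h+\rho_ju_j,\qquad d_j=G_j(w_{j+1}-w_j)/T_j.$$

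Let $b_{j_0-1}=2h$, $b_{j_0}=h+d_{j_0}$, and $b_j=d_j$ for $j>j_0$. Finally, put

$$v_j=w_j-b_{j-1},\qquad c_j=b_j+(w_{j+1}-b_{j-1})/T_j,\qquad E_j=(v_j,b_{j-1}).$$

We claim that the choices can be made so that

$$T_j\asymp S_j\asymp j^2B^{2j+1}\quad(j\ge j_0),\qquad (v_j,c_j)=E_j\in[\tfrac12,2]\quad(j>j_0). \tag{5.3}$$

Whenever $T_j$ has the stated order, (5.1) and the identity $(x,\mathrm i\Lambda_jx)=0$ give

$$
\begin{gathered}
d_j=\frac{\rho_{j+1}}{T_j}\big(\mathrm i\Lambda_ju_{j+1}+O(j^2/B)\big),\qquad \|d_j\|=O(B^{-j}),\\
(w_{j+1}-w_j,d_j)=O(B\varepsilon_j).
\end{gathered}\tag{5.4}
$$

To begin, take $\rho_j=B^j$ for $j=j_0,j_0+1$. For $j=j_0-1,j_0$, use (2.2) to choose an admission cycle $S_j\in(j^2B^{2j+1},2j^2B^{2j+1}]$. Then

$$E_{j_0+1}=1+(w_{j_0+1}-w_{j_0},d_{j_0})-\|d_{j_0}\|^2=1+O(B\varepsilon_{j_0}).$$

Now let $j>j_0$. Suppose that the choices up to $S_{j-1}$ and $\rho_j$ have been made, with $E_j\in[\frac12,2]$. The equation $(v_j,c_j)=E_j$ reads $T_j=\Phi(\rho_{j+1})$, where

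$$
\begin{aligned}
\Phi(\rho_{j+1})&=E_j^{-1}\big(v_j,\ G_j(w_{j+1}-w_j)+w_{j+1}-b_{j-1}\big)\\
&=E_j^{-1}\rho_j\rho_{j+1}(u_j,\mathrm i\Lambda_ju_{j+1})\,(1+O(1/B)).
\end{aligned}
$$

The second line follows from $v_j=\rho_ju_j+O(1)$, (5.1) and (5.2). As $\Phi$ is continuous, its range on $[B^{j+1},4B^{j+1}]$ contains $[T,3T]$, where $T=\Phi(B^{j+1})\asymp j^2B^{2j+1}$. The constants here come from (5.2) and the fixed ranges of $E_j$ and $\rho_j/B^j$, so they do not deteriorate during the induction.

Summing the earlier stage lengths gives $S_{j-1}=O(T/B)$. Hence $S_{j-1}+[T,3T]$ contains $[k,2k]$ for $k=\lceil S_{j-1}+T\rceil$. It therefore contains an admission cycle. Take this cycle as $S_j$, and choose $\rho_{j+1}$ with $\Phi(\rho_{j+1})=T_j$. Then

$$
\begin{aligned}
E_{j+1}-E_j&=(v_{j+1}-v_j,b_j)-(v_j,c_j-b_j)\\
&=(w_{j+1}-w_j,d_j)+(d_{j-1}-d_j,d_j)-(v_j,w_{j+1}-b_{j-1})/T_j\\
&=O(B\varepsilon_j)+O(B^{1-2j})+O(j^{-2})=O(B\varepsilon_j).
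\end{aligned}
$$

Summing these differences and using (5.1), we get $E_{j+1}=1+O(1/B)$. This completes the induction.

**Step 3. The wedges.** For $j\ge j_0$, put $\kappa_j=b_{j-1}-b_j$ and define the *wedge*

$$F_j=\{x\in X:(\kappa_j,x-b_j)\le0,\ (v_{j+1},x-b_j)\le0\}.$$

We claim that

$$F_j\text{ contains }c_{j+1}\text{ and every }x\in\mathbb C^3\text{ with }\|x\|\le\sup_{l\ge j+2}\|b_l\|. \tag{5.5}$$

By (5.3), the second constraint holds with equality at $c_{j+1}$. At the other points it holds because $(v_{j+1},x)=O(1/B)$, while $(v_{j+1},b_j)\ge\frac12$.

For the first constraint, note that all points $x$ in (5.5) satisfy $\|x\|=O(B^{-j-1})$ and $(x,h)=O(B^{-2j})$. If $j>j_0$, then $\kappa_j=d_{j-1}-d_j$, with an additional term $h$ when $j=j_0+1$. By (5.2) and (5.4),

$$(\kappa_j,x)=O(B^{-2j}),\qquad(\kappa_j,b_j)=(d_{j-1},d_j)-\|d_j\|^2\asymp B^{1-2j}.$$

If $j=j_0$, then $(\kappa_j,b_j)=1-\|d_j\|^2$, while $(\kappa_j,x)=O(B^{-j-1})$. This proves (5.5).

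We have also seen that $(\kappa_j,b_j)>0$ for every $j$. Moreover, $(\kappa_j,h)=0$ for $j>j_0+1$, and $(v_{j+1},h)\le2$ for every $j$. So there is a $\theta\in(0,\frac14]$ such that

$$0,\ \theta h\in F_j\qquad\text{for all }j\ge j_0. \tag{5.6}$$

**Step 4. The order of the sets.** Give $F_j$ the index $m_{S_{j-1}}$. It is thus first visited at the last step of cycle $S_{j-1}$.

Put $k_p=B^{7J_{p-2}}$. Our estimates for $S_j$ give

$$25k_{p_0}^2<S_{j_0-1},\qquad S_{J_{p-1}+1}<k_p<25k_p^2<S_{J_p-3}\quad(p>p_0). \tag{5.7}$$

The interval $(k_p,4k_p]$ contains at least two admission cycles and at most one $S_j$. Choose an unused index admitted in this interval, and call it *gate $p$*.

By (2.2), at least $m_{5k_p}/2\ge\mu_p/2$ indices are admitted in $(5k_p,25k_p^2]$. At most $J_p\le\mu_p/4$ of them belong to wedges. Assign $n_p$ of the others, in order, to the subspaces of block $p$, and call them its *members*.

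By (5.7), all members of block $p$ precede gate $p+1$. Also, the blocks working in stage $j$ precede $F_{j-1}$ when $j>j_0$, and precede $F_{j_0}$ when $j=j_0$.

**Step 5. The motion in $X$.** We prescribe the movements of a point of $X$. At each step, its displacement is subtracted from the correction of the index visited.

The point stays at $2h$ until the last step of cycle $S_{j_0-1}$, when $F_{j_0}$ moves it to $b_{j_0}$. Each cycle of stage $j$ starts at $b_j$ and consists of the following moves.

1. The members of the working blocks project the point onto their subspaces. By the definition of $d_j$, it arrives at $b_j+(w_{j+1}-w_j)/T_j$.
2. The wedge $F_{j-1}$ moves it by $v_j/T_j$, to $c_j$. This move is omitted for $j=j_0$, where $v_j=0$.
3. The wedge $F_j$ returns it to $b_j$.
4. In cycle $S_j$ only, the wedge $F_{j+1}$ moves it to $b_{j+1}$.

All other indices leave the point in place. By Step 4, these moves occur in the order of their indices.

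*Every visit to a wedge satisfies (3.2) in $X$.* On admission, $F_j$ receives the correction $\kappa_j$. After $s$ cycles of stage $j$, its correction is

$$\kappa_j+s(c_j-b_j)=(1-s/T_j)\kappa_j+(s/T_j)v_{j+1}.$$

For $0\le s\le T_j$, this is normal to $F_j$ at $b_j$. After $s$ cycles of stage $j+1$, the correction is $(1-s/T_{j+1})v_{j+1}$, which is normal at $c_{j+1}$ by (5.3) and (5.5). In a stage $l\ge j+2$, the correction is zero. The point reaching $F_j$ is then $b_l$, or an image of $b_l$ under projections onto subspaces containing $h$. It lies in $F_j$ by (5.5).

Next, consider a member of block $p$, with subspace $L$ and correction $y$. We claim:

**(A)** The correction is orthogonal to $L$. It has norm at most $s$ after $s$ working cycles, and it vanishes before and after the working stages.

**(B)** Before stage $J_{p+2}-1$, each visit leaves the point in $L$. In each stage $j\ge J_{p+2}-1$, the point at this visit is $b_j$.

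To prove (A), let $\xi_j$ be the $e_{\bar p}$-coordinate of $d_j$. In each cycle of a working stage $j$, the increment of $y$ is a fixed complex linear function of $\xi_j$. It is orthogonal to $L$ and has norm at most $|\xi_j|\le1$. Summed over the working stages, $(q_p-1)\sum_jT_j\xi_j$ is the $e_{\bar p}$-coordinate of $w_{J_{p+1}+1}-w_{J_p-1}$. This coordinate is zero, which proves (A).

Claim (B) is clear during the working stages. Before them, block $p_0$ sees only $2h$. By (5.7), a block $p>p_0$ is visited before it starts working only in stages $J_{p-1}+2\le j\le J_p-2$. Only block $p-1$ works in stages $j-1$ and $j$, and it precedes block $p$. So the point is one of $b_j$, $b_j+(w_{j+1}-w_j)/T_j$ and $c_j$. All three lie in $\mathbb Ce_{1-\bar p}+Rh\subset L$.

In a stage $j>J_{p+1}$, block $p$ precedes every index that moves the point, so it sees $b_j$. If also $j<J_{p+2}-1$, then $b_j\in\mathbb Ce_{1-\bar p}\subset L$. This proves (B).

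**Step 6. The two additional coordinates.** Put

$$\tau_p=2^{-p},\qquad K_p=S_{J_{p+1}},\qquad\delta_p=\tau_p/(2n_pK_p).$$

Give gate $p$ the *level* $\tau_p$, and give the $l$th member of block $p$ the level $\tau_p-l\delta_p\ge\tau_p/2$.

For each $a\in\{0,1\}$, run Dykstra's algorithm on the real line from the point $1$, with the given schedule. At a gate or member with $\bar p=a$ and level $\ell$, use the half-line $(-\infty,\ell]$. At all other indices use the whole line. A half-line step changes the point $t$ and the correction $\eta$ by

$$(t,\eta)\longmapsto\big(\min\{t+\eta,\ell\},\ \max\{t+\eta-\ell,0\}\big).$$

Corrections are nonnegative and sum to $1-t$. The point never falls below the lowest level admitted so far. In the run with $a=\bar p$, we claim:

**(C)** From cycle $5k_p$ on, $0<t\le\tau_p$, and all half-lines preceding gate $p$ have zero correction.

**(D)** Up to and including cycle $K_p$, each visit to a member of block $p$ increases its correction by $\delta_p$.

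To prove (C), consider the cycles from the admission of gate $p$ through cycle $5k_p$. Each ends at $t=\tau_p$, and the correction of the gate does not decrease. All earlier levels are at least $2\tau_p$. If an earlier half-line retains a positive correction in one of these cycles, it puts $t$ at its own level. The point then reaches the gate with $t\ge2\tau_p$, and the correction of the gate grows by at least $\tau_p$.

That correction is less than $1$. So within $2^p<k_p$ cycles, some cycle ends with all earlier corrections zero. They remain zero, because every later cycle starts with $t\le\tau_p$. All later levels are below $\tau_p$, so (C) follows.

At the end of cycle $5k_p$, the gate therefore has correction $1-\tau_p$. By (5.7), gate $p+2$ is admitted after cycle $K_p$. In each cycle of $(5k_p,K_p]$, gate $p$ restores $t$ to $\tau_p$, and each admitted member lowers it by $\delta_p$. This follows by induction, since the gate gives up at most $K_pn_p\delta_p=\tau_p/2<1-\tau_p$ in total. This proves (D).

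**Step 7. The cones.** In $X\times R^2=R^9$, with points $(x,t_0,t_1)$, define the sets $C_i$ as follows.

- At the index of $F_j$, use $F_j\times R^2$.
- At gate $p$, use $\{t_{\bar p}\le\tau_p\}$.
- At a member of block $p$ with subspace $L$ and level $\ell$, use
$$\{t_{\bar p}+N(x)/\delta_p\le\ell\},\qquad N(x)=|(x,z_1)|+|(x,z_2)|,$$
where $z_1,z_2$ is an orthonormal basis of $L^\perp$.
- At every other index, use the whole space.

All of these are shifted polyhedral cones. Take $g=(2h,1,1)$, and combine the motion of Step 5 with the two runs of Step 6. We check (3.2). Its first condition holds by construction. The other two are immediate from Steps 5 and 6, except at members of blocks.

Consider a visit to a member of block $p$ before stage $J_{p+2}-1$. Let $(x,t)$ and $(y,\eta)$ be the new point and correction in the coordinates $X$ and $t_{\bar p}$. The remaining coordinate of the correction is zero. By (A), (B) and (D),

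$$x\in L,\qquad y\perp L,\qquad\|y\|\le\delta_p\eta.$$

Also $t\le\ell$ and $\eta(t-\ell)=0$. So the new point belongs to the set, and every point of the set, with corresponding coordinates $(x',t')$, satisfies

$$(y,x'-x)+\eta(t'-t)\le\|y\|N(x')-\eta N(x')/\delta_p\le0.$$

In a stage $j\ge J_{p+2}-1$, we use (A), (B), and (C) for $p+2$, which applies by (5.7). They give $y=0$, $\eta=0$, $x=b_j$ and $t\le\tau_p/4$. By (5.3) and (5.4),

$$\frac{N(b_j)}{\delta_p\tau_p}=O\big(4^pn_pK_pB^{1-J_{p+2}}\big)=O\big(4^pJ_p^4B^{2-J_{p+1}}\big),$$

which is at most $\frac14$ for $p_0$ large. Thus $t+N(x)/\delta_p\le\tau_p/2\le\ell$, and (3.2) holds here too.

The prescribed sequence is therefore the one generated by Dykstra's algorithm. In each stage $j>j_0$, its $X$-component is $O(B^{-j})$ at every step. Its last two coordinates tend to zero by (C). So the iterates converge to the origin.

By (5.6) and the positivity of the levels, both the origin and $(\theta h,0,0)$ lie in every $C_i$. The second point is strictly closer to $g$. Hence the limit is not $g^*$. ∎

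We can now give the sharp growth bound, with no regularity assumption.

**Corollary 5.1.** For a nondecreasing sequence of positive integers $M_k$, the following are equivalent.

(i) $\sum_k1/(kM_k)=\infty$.

(ii) For every schedule $m_k\le M_k$, Dykstra's algorithm converges in norm to $g^*$ for every $g$ and every family of closed convex sets with nonempty intersection in any Hilbert space.

(iii) Statement (ii) holds for shifted polyhedral cones in $R^9$.

**Proof.** Theorem 4.1 shows that (i) implies (ii), and (ii) contains (iii). Suppose that (i) fails. By Theorem 5.1, it suffices to find a regular schedule $m_k\le M_k$ that violates (1.1).

For $k\ge2$, put

$$\varphi(k)=(\log k)^{3/4}\inf_{l\ge k}\frac{M_l}{(\log l)^{3/4}}.$$

Since $M_l/\log l\to\infty$, this function is positive. It is nondecreasing, with $\varphi(k)\le M_k$ and $\varphi(k^2)\ge2^{3/4}\varphi(k)$. Splitting the range of $l$ at the points $2^{3^r}$ gives

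$$\sum_p\frac{3^p}{\varphi(2^{3^p})}\le\sum_p\sum_{r\ge p}\frac{3^p\,3^{3(r+1-p)/4}}{M_{2^{3^r}}}=3^{3/4}\sum_r\frac{3^r}{M_{2^{3^r}}}\sum_{p\le r}3^{-(r-p)/4}<\infty.$$

By (2.3), $\sum1/(k\varphi(k))<\infty$. Set $m_1=1$ and

$$m_k=\min\{M_k,\lfloor\varphi(k)/2+\log_2k\rfloor\}\qquad(k\ge2).$$

For large $k$, the minimum equals its second term. Then $m_k\ge\varphi(k)/2$, $m_{2k}\ge m_k+1$, and $m_{k^2}\ge2^{3/4}m_k-1\ge\frac32m_k$, as required. ∎

**Corollary 5.2.** The conclusion of Theorem 5.1 holds for every strictly increasing schedule.

**Proof.** Theorem 5.1 supplies an example for the regular schedule that admits one set per cycle. Given a strictly increasing schedule $m_k$, place the $i$th set of this example at index $m_i$, and use the whole space at all other indices. The added steps do not change the iterates. ∎

## REFERENCES

1. Boyle, J.P. and Dykstra, R.L. (1986). "A Method for Finding Projections onto the Intersection of Convex Sets in Hilbert Spaces," *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics 37, Springer, 28–47.
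2. Dykstra, R.L. (1983). "An Algorithm for Restricted Least Squares Regression," *Journal of the American Statistical Association*, 78, 837–842.
3. Dykstra, R.L. (1984). "An Algorithm for Least Squares Projections onto the Intersection of Shifted, Convex Cones," Technical Report 103, University of Iowa.
4. Gaffke, N. and Mathar, R. (1989). "A Cyclic Projection Algorithm via Duality," *Metrika*, 36, 29–54.
5. Han, S.-P. (1988). "A Successive Projection Method," *Mathematical Programming*, 40, 1–14.
6. Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952). *Inequalities*, 2nd ed., Cambridge University Press.
7. Hundal, H. (2004). "An Alternating Projection That Does Not Converge in Norm," *Nonlinear Analysis*, 57, 35–61.
8. Hundal, H. and Deutsch, F. (1997). "Two Generalizations of Dykstra's Cyclic Projections Algorithm," *Mathematical Programming*, 77, 335–355.
9. Pancharatnam, S. (1956). "Generalized Theory of Interference, and Its Applications," *Proceedings of the Indian Academy of Sciences A*, 44, 247–262.
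10. Pang, C.H.J. (2017). "Dykstra Splitting and an Approximate Proximal Point Algorithm for Minimizing the Sum of Convex Functions," arXiv:1709.09499.
11. Pinto, P. (2023). "On the Finitary Content of Dykstra's Cyclic Projections Algorithm," arXiv:2306.09791.
12. Tseng, P. and Bertsekas, D.P. (1987). "Relaxation Methods for Problems with Strictly Convex Separable Costs and Linear Constraints," *Mathematical Programming*, 38, 303–321.
13. Wang, X. and Pong, T.K. (2023). "Convergence Rate Analysis of a Dykstra-Type Projection Algorithm," arXiv:2301.03026.
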